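# Which State Decompositions Can Be Kept Secret? Public Stepsizes for Push-Pull in Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the differentially private method SD-Push-Pull, each agent passes its gradient through a hidden substate before sharing anything. Each agent chooses the weights of this substate on its own, yet the known stepsize bound depends on all of them and vanishes as the substates become slow. We ask whether one public stepsize can serve every private choice. We prove that it can when the pushing graph is strongly connected, and we determine the worst-case linear rate up to an absolute constant. We then allow hidden blocks with any number of substates and classify them. A block that may run at any speed alongside SD-Push-Pull agents admits a public stepsize if and only if the density of its release time is convex. A single agent with a nonconvex density can make the network oscillate forever, however small the stepsize is. Finally, an example shows that strong connectivity cannot be weakened to the usual spanning tree condition.

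## I. INTRODUCTION

In distributed optimization, a network of agents minimizes a sum of local cost functions by exchanging messages. On directed graphs, the Push-Pull/AB method [2], [3] does so at a linear rate with a constant stepsize, and its variant in [4] tolerates persistent noise.

The messages of these methods expose the local gradients. Wang [5] introduced state decomposition for private consensus: an agent splits its state into a visible and a hidden part, coupled by internal weights. Chen et al. [1] combined this idea with Laplace noise and obtained SD-Push-Pull, in which agent $i$ picks two internal weights $\alpha_i,\beta_i$. Cheng et al. [6] studied a related method without additive noise.

Both [1] and [6] treat hidden substates as extra nodes and use the contraction of the enlarged network. The permitted stepsize therefore depends on the internal weights. For example, with fixed $\alpha_i$ and a common $\beta_i=\beta\to1$, the bound in [1, Theorem 1] is $O((1-\beta)^2)$. To apply it, the agents must disclose their internal weights or accept public limits on them.

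This restriction may look unavoidable, since a slow substate delays the gradient. Stepsize bounds for gradient tracking shrink with the delay [7], and for delayed gradient descent the delay multiplies the running time [8]. Uncoordinated momentum is covered in [9] when it is small enough. Delay-independent designs exist for other algorithms, which use a master node [10] or scattering transformations on undirected links [11]. None of these results says which private dynamics an agent may insert into Push-Pull without telling anyone. We answer this question as follows.

1. SD-Push-Pull converges linearly for every $\eta\le1/(\Gamma L)$, where $\Gamma$ depends only on public network data. The rate is explicit and is sharp up to an absolute constant. When $\alpha_i\le1-\beta_i$, the hiding time $1/(1-\beta_i)$ adds to the time constant instead of multiplying it. Linear convergence extends to every hidden block with a convex release kernel (**Theorem 1**).
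2. Convexity is the exact criterion for a block that may run at any speed, on every network satisfying our assumptions (**Theorem 2**).
3. Under the weaker spanning tree assumption of [1], SD-Push-Pull itself can fail for all small stepsizes (**Theorem 3**).

The proofs draw on several earlier ideas. Levin and Nohel [12] used convex kernels to prove stability of a scalar delay equation. Passivity of increments for exponentially smoothed payoffs was developed for continuous-time population games in [13], [14]. Lemma 4 is a weighted discrete inequality of this kind and belongs to the Zames–Falb family [15], [16]. Constructing cycles by convex interpolation [17] follows [18]. To our knowledge, the network estimate that is uniform over hidden blocks (Lemmas 6 and 7) and the three theorems are new.

*Notations:* $\|\cdot\|$ is the Euclidean norm for states and the spectral norm for matrices acting on them. The imaginary unit is $\imath$, and $\langle w,w'\rangle=\operatorname{Re}w^*w'$. Local variables are row vectors. A sequence $(w_k)_{k\ge0}$ is identified with the series $w(q)=\sum_kw_kq^k$, so multiplication by $q$ is a unit delay.

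## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Network Model

There are $n\ge2$ agents. The pulling weights form a row-stochastic matrix $\mathbf R$. The pushing weights on the links are the off-diagonal entries of a column-stochastic matrix $\mathbf W$. A positive $(i,j)$ entry means that $j$ sends to $i$.

**Assumption 1.** $\mathbf R$ and $\mathbf W$ are nonnegative with positive diagonals. The graph of $\mathbf R$ has a spanning tree, and the graph of $\mathbf W$ is strongly connected.

Let $u\ge0$ and $v>0$ be the probability vectors with $u^\top\mathbf R=u^\top$ and $\mathbf Wv=v$. Put $\nu=u^\top v$ and $\mathbf R_\perp=\mathbf R-\mathbf 1u^\top$, whose spectral radius is below one. Fix a public number

$$\chi\ge\max\Big\{n,\ \max_i\frac1{v_i},\ \sum_{k\ge0}\|\mathbf R_\perp^k\|,\ \max_{W_{ij}>0}\frac2{W_{ij}}\Big\}.$$

We write $X\lesssim Y$ if $X\le\chi^cY$ for an absolute constant $c$. In contrast, $C$ denotes constants that may depend on all parameters, but not on the initial state, the noise or the time.

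### B. Problem Formulation

The agents seek the minimizer $x^\star$ of $\sum_if_i$ over $\mathbb R^p$.

**Assumption 2.** Each $f_i$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $\mu>0$.

## III. PUSH-PULL WITH PRIVATE HIDDEN BLOCKS

**Algorithm 1**

*Step 1.* Agent $i$ privately chooses a weight $\alpha_i\in(0,W_{ii}-1/\chi]$ and a hidden block $(A_i,a_i)$. Here $A_i$ is a nonnegative square matrix with column sums at most one and spectral radius below one, and $a_i$ is a probability vector. The initial states are arbitrary.

*Step 2.* With $\mathbf\Lambda=\operatorname{diag}(\alpha_i)$, $\tilde{\mathbf C}=\mathbf W-\mathbf\Lambda$ and noise $\xi_{i,k}$, the agents iterate

$$y_{i,k+1}=\sum_j\tilde C_{ij}y_{j,k}+\mathbf 1^\top(I-A_i)y^\beta_{i,k}+\xi_{i,k},\tag{1a}$$

$$y^\beta_{i,k+1}=A_iy^\beta_{i,k}+a_i\big(\alpha_iy_{i,k}+\nabla f_i(x_{i,k})\big),\tag{1b}$$

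$$x_{i,k+1}=\sum_jR_{ij}\big[x_{j,k}-\eta(y_{j,k+1}-y_{j,k})\big].\tag{1c}$$

The hidden state $y_i^\beta$ has one row per substate. With a single substate, $A_i=\beta_i\in(0,1)$, this is exactly SD-Push-Pull.

**Definition 1.** The *release kernel* of a block $(A,a)$ is the probability sequence $b_t=\mathbf 1^\top(I-A)A^ta$, $t\ge0$. It is *convex* if $b''_t:=b_{t-1}-2b_t+b_{t+1}\ge0$ for all $t\ge1$. The *index* of a convex kernel is
$$\vartheta(b)=\min_{|q|\le1}\operatorname{Re}\,(1/b(q)).$$

A single substate has $b(q)=(1-\beta)/(1-\beta q)$, a convex kernel of index one. In general $b_0/2\le\vartheta(b)\le1$, by the following classical fact.

**Lemma 1.** Let $w$ be a convex, geometrically decaying sequence. For $q=e^{\imath\omega}\ne1$,

$$w(q)=\frac{w_0}2+\sum_{t\ge1}w''_t\,\frac{1-\cos t\omega+\imath(t\sin\omega-\sin t\omega)}{|1-q|^2}.\tag2$$

Moreover, $\operatorname{Re}w(q)\ge w_0/2$ and $\operatorname{Im}w(q)\operatorname{Im}q\ge0$ for $|q|\le1$.

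*Proof.* Write $w_k=\sum_tw''_t(t-k)_+$ and sum each triangular sequence to get (2). Since $|\sin t\omega|\le t|\sin\omega|$, the inequalities hold on the circle. The minimum principle, on the disk and on the half disks, extends them inside. ∎

**Remark 1.** The privacy argument of [1] applies to any block. Let $\xi_{i,k}$ have independent $\mathrm{Lap}(\theta_i)$ entries, and change $\nabla f_i$ by at most $\Delta$ in $\ell_1$ norm at every point. Given the initial state, the visible trajectory determines all $x_{j,k}$. Reproducing it shifts $\xi_{i,k}$ by at most $\Delta\sum_{t<k}b_{i,t}$. Hence iterations $0,\dots,K$ are $\epsilon_i$-differentially private with
$$\epsilon_i=\frac{\Delta}{\theta_i}\sum_{k\le K}\sum_{t<k}b_{i,t}.$$
An agent can thus lower $\epsilon_i$ by slowing its block. The question is whether this can destabilize the others.

## IV. CONVERGENCE ANALYSIS

In this section Assumptions 1 and 2 hold, all kernels are convex, $\vartheta=\min_i\vartheta(b_i)$, and

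$$0<\eta\le\frac{\vartheta}{\Gamma L},\qquad\Gamma=\chi^{c_0}.\tag3$$

Here $c_0$ is a sufficiently large absolute constant, and the exponents hidden in $\lesssim$ will not depend on it. We show that every hidden block is passive, and that the network falls short of passivity by an amount independent of the blocks.

### A. Preliminary Analysis

Let $S_k$ be the full state and $\Phi$ the noise-free update. By (1c), $u^\top(x_k+\eta y_k)$ is conserved, with or without noise. Each level set of this quantity contains a fixed point $S^\star$, given by

$$x_i=x^\star,\qquad[(I-\mathbf W)y]_i=\nabla f_i(x^\star),\qquad y_i^\beta=(I-A_i)^{-1}a_i\big(\alpha_iy_i+\nabla f_i(x^\star)\big).$$

Indeed, the middle equation determines $y$ up to a multiple of $v$, and the level fixes that multiple because $\nu>0$.

Let tildes on states denote deviations from $S^\star$. Put

$$g_{i,k}=\nabla f_i(x_{i,k})-\nabla f_i(x^\star)-\mu\tilde x_{i,k},\qquad\mathbf B=\operatorname{diag}(b_i(q)),\qquad m=\mathbf Bg.$$

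Then $g_{i,k}$ is the gradient at $\tilde x_{i,k}$ of a convex $L$-smooth function minimized at zero. Without noise, (1) becomes

$$\mathbf M\tilde y=q^2(m+\mu\mathbf B\tilde x)+\zeta_1,\qquad\tilde x=-\eta\mathbf H\tilde y+\zeta_2,\tag4$$

where

$$\mathbf H=\mathbf 1u^\top+(1-q)(I-q\mathbf R_\perp)^{-1}\mathbf R_\perp,$$

$$\mathbf M=I-q\tilde{\mathbf C}-q^2\mathbf\Lambda\mathbf B=q(I-\mathbf W)+\operatorname{diag}(d),\qquad d_i=1-(1-\alpha_i)q-\alpha_iq^2b_i(q).$$

The initial state enters through

$$\zeta_{1,i}=\tilde y_{i,0}+q\mathbf 1^\top(I-A_i)(I-qA_i)^{-1}\tilde y^\beta_{i,0},\qquad\zeta_2=(I-q\mathbf R_\perp)^{-1}(\tilde x_0+\eta\mathbf R\tilde y_0).$$

The last formula uses $u^\top(\tilde x_0+\eta\tilde y_0)=0$.

Set $\psi=v^\top d$ and $\bar\eta=\eta\nu/\max_iv_i\in[\eta/\chi,\eta]$. We treat two cases together.

- *Case G* (general convex kernels): $\sigma=0$.
- *Case S* (SD-Push-Pull, so $\vartheta=1$): $\sigma=1/(200\mathcal T)$, where

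$$\mathcal T=\max_i\Big[\frac1{1-\beta_i}+\frac1{\bar\eta\mu}\Big(1+\frac{\alpha_i}{1-\beta_i}\Big)\Big].\tag5$$

In both cases define

$$r=\sqrt{1+\sigma},\qquad\lambda=\frac1{1+4\sigma},\qquad Z(q)=\frac{1-q+\sigma}{1-q+4\sigma},\qquad\varepsilon=\frac{\vartheta\bar\eta\mu}{32},$$

with $Z=1$ in Case G. We have $\sigma\le\varepsilon\le1/\Gamma$, so $\varepsilon$ may be assumed smaller than any fixed negative power of $\chi$. In particular, the bound $\|(I-q\mathbf R_\perp)^{-1}\|\le\chi$ on the unit disk gives the bound $2\chi$ for $|q|\le r$. None of $\mathbf H,\mathbf M,\mathbf B,Z,\zeta_1,\zeta_2$ has a pole there.

For sequences, write $\langle w,w'\rangle_K=\sum_{k\le K}r^{2k}\langle w_k,w'_k\rangle$, with seminorm $\|\cdot\|_K$.

### B. Supporting Lemmas

**Lemma 2.** Let $\mathbf G$ be a real rational matrix with no pole in $|q|\le r$. Then $\|\mathbf Gw\|_K\le\max_{|q|=r}\|\mathbf G(q)\|\,\|w\|_K$. If the Hermitian part of $\mathbf G(q)$ is at most (at least) $cI$ on $|q|=r$, then $\langle\mathbf Gw,w\rangle_K$ is at most (at least) $c\|w\|_K^2$.

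*Proof.* By causality we may set $w_k=0$ for $k>K$. Apply Parseval's identity on $|q|=r$. ∎

**Lemma 3.** On each level set, $\|S-S^\star\|\le C\|\Phi(S)-S\|$.

*Proof.* Let $e=\|\Phi(S)-S\|$. By (1c), $\|(I-\mathbf R)x\|\le Ce$, so the $x_i$ agree up to $Ce$. Adding (1a) and the rows of (1b) gives
$$\|\nabla f_i(x_i)-[(I-\mathbf W)y]_i\|\le Ce.$$
Summing over $i$ and using strong convexity yields $\|\tilde x\|\le Ce$, and then $\|(I-\mathbf W)\tilde y\|\le Ce$. Since $u^\top\tilde y=-u^\top\tilde x/\eta$ and $\nu>0$, we get $\|\tilde y\|\le Ce$. Finally, (1b) bounds $(I-A_i)\tilde y_i^\beta$. ∎

The next lemma is the main use of convexity of the kernel.

**Lemma 4.** Let $f$ be convex and $L$-smooth with $\nabla f(0)=0$. Let $x$ be any sequence, $g_k=\nabla f(x_k)$, and let $b$ be one of the kernels. Then, for every $K$,
$$\big\langle(1-r^{-2}q)(x-g/L),\ (1-\lambda q)\,b\,g\big\rangle_K\ge0.$$

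*Proof.* Write $(1-\lambda q)b(q)=b_0-\sum_{t\ge1}c_tq^t$. The numbers $c_t=\lambda b_{t-1}-b_t$ are nonnegative and nonincreasing. In Case G this is convexity, and in Case S it follows from $\lambda\ge\beta$. Evaluating at $q=1$ and at $q=r^2$, where the series converges, gives

$$b_0=1-\lambda+\sum_tc_t,\qquad\sum_tc_tr^{2t}\le b_0.\tag6$$

Put $x_k=g_k=0$ for $k<0$, $z=x-g/L$, and $w=(1-\lambda q)bg$. Then
$$w_k=(1-\lambda)(g_k-g_{-1})+\sum_tc_t(g_k-g_{k-t}).$$
Convexity and smoothness of $f$ give
$$D(k,l):=f(x_k)-f(x_l)-\langle g_l,x_k-x_l\rangle-\frac{\|g_k-g_l\|^2}{2L}\ge0.$$
Expanding shows that $\langle z_k-z_j,g_k-g_l\rangle=D(k,l)-D(j,l)+D(j,k)$. Define
$$V_k=(1-\lambda)D(k,-1)+\sum_tc_tD(k,k-t)\ge0,\qquad V_{-1}=0.$$
Taking $j=k-1$ and using $c_{t+1}\le c_t$, we obtain
$$\langle z_k-z_{k-1},w_k\rangle\ge V_k-V_{k-1}.$$
Taking $j=-1$, we obtain
$$\langle z_k,w_k\rangle=V_k+\Big[b_0D(-1,k)-\sum_tc_tD(-1,k-t)\Big].$$
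Combine these with weights $r^{-2}$ and $1-r^{-2}$, multiply by $r^{2k}$, and sum over $k\le K$. The $V$ terms telescope to $r^{2K}V_K\ge0$. The brackets have a nonnegative weighted sum by (6). ∎

**Lemma 5.** For all $|q|\le r$ and all $i$:

(a) $|Z|\le1$, $0<|b_i|\le2$, and $\operatorname{Re}(Z/b_i)\ge\vartheta/8$;

(b) $|q|\le1+\varepsilon$ and $\alpha_i(|b_i|-1)\le\varepsilon$;

(c) $|1-q|\lesssim\|d\|\lesssim|\psi|$;

(d) $-\operatorname{Re}(\bar Zd_i)-\varepsilon|b_i|^2\lesssim\|d\|^2$.

*Proof.* See the Appendix. ∎

The enlarged network can mix arbitrarily slowly. The following estimate is nevertheless uniform.

**Lemma 6.** For $y\in\mathbb C^n$, write $s=\mathbf 1^\top y$ and $y_\perp=y-sv$. For $|q|\le r$,
$$\|y_\perp\|+\|d\|\|y\|\lesssim\|\mathbf My\|.$$

*Proof.* First let $q,b_1,\dots,b_n$ be arbitrary points of the closed unit disk, and put $z_i=y_i/v_i$. The array $\tilde C_{ij}v_j$ has $i$th row sum and $i$th column sum both equal to $(1-\alpha_i)v_i$. Therefore

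$$2\operatorname{Re}\sum_i\bar z_i(\mathbf My)_i\ge\sum_{i,j}\tilde C_{ij}v_j|z_i-qz_j|^2+\sum_i\alpha_iv_i|1-q^2b_i|^2|z_i|^2.$$

Let $E^2=\|y\|\|\mathbf My\|$. The diagonal and link entries of $\tilde{\mathbf C}$ are at least $1/\chi$. The diagonal terms give $|1-q||z_i|\lesssim E$. The link terms and connectivity then give $|z_i-z_j|\lesssim E$ for all $i,j$. Since $d_i=(1-\alpha_i)(1-q)+\alpha_i(1-q^2b_i)$, we also have $|d_i||z_i|\lesssim E$. Hence

$$\|y_\perp\|^2+\|d\|^2\|y\|^2\lesssim\|y\|\|\mathbf My\|.\tag7$$

Applying (7) to $y_\perp$ with $q=b_i=1$ gives $\|y_\perp\|\lesssim\|(I-\mathbf W)y\|$.

Now let $|q|\le r$ and $b_i=b_i(q)$. By Lemma 5(b), projecting these numbers onto the unit disk changes $\mathbf M$ and $d$ by $\lesssim\varepsilon$. Thus (7) implies

$$\|d\|^2\|y\|\lesssim\|\mathbf My\|+\varepsilon\|y\|.\tag8$$

From $I-\mathbf W=\mathbf M-\operatorname{diag}(d)+(1-q)(I-\mathbf W)$ and Lemma 5(c),

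$$\|y_\perp\|\lesssim\|\mathbf My\|+\|d\|\|y\|.\tag9$$

Moreover, $\mathbf 1^\top\mathbf My=\psi s+d^\top y_\perp$. Lemma 5(c) gives $\|d\|\|y\|\lesssim\|\mathbf My\|+\|d\|\|y_\perp\|$, so by (9), for some absolute $c$,
$$\|d\|\|y\|\le\chi^c\big(\|\mathbf My\|+\|d\|^2\|y\|\big).$$
If $\|d\|\le\chi^{-c}/2$, the last term is absorbed on the left. Otherwise (8) gives $\|y\|\lesssim\|\mathbf My\|$, because $\varepsilon$ is small. In both cases $\|d\|\|y\|\lesssim\|\mathbf My\|$, and (9) completes the proof. ∎

### C. Main Results

**Lemma 7.** For $|q|\le r$, the matrix $\mathbf N=\mathbf M+\eta\mu q^2\mathbf B\mathbf H$ is invertible. With $\mathbf G=-\eta q^2\mathbf H\mathbf N^{-1}$,
$$\langle Z\mathbf Gm,m\rangle\le\frac{\vartheta}{32L}\|m\|^2\qquad\text{for all }m\in\mathbb C^n.$$

*Proof.* Suppose $\mathbf Ny=q^2m$. Put $x=-\eta\mathbf Hy$ and $m^+=m+\mu\mathbf Bx$, so that $\mathbf My=q^2m^+$. By Lemmas 5(c) and 6, each of $\|y_\perp\|$, $\|d\|\|y\|$ and $|1-q|\|y\|$ is $\lesssim\|m^+\|$. The formula for $\mathbf H$ gives

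$$\|x+\eta\nu s\mathbf 1\|\lesssim\eta\|m^+\|.\tag{10}$$

The identity $\mathbf 1^\top m^+=\psi s+d^\top y_\perp+(1-q^2)\mathbf 1^\top m^+$ gives
$$\big|\bar s\,\mathbf 1^\top m^+-\psi|s|^2\big|\lesssim\|m^+\|^2.$$
Together these estimates yield
$$\langle Zx,m^+\rangle+\eta\nu|s|^2\operatorname{Re}(\bar Z\psi)\lesssim\eta\|m^+\|^2.$$

Apply Lemma 5(d) to $\psi=\sum_iv_id_i$. By (10), $\eta^2\nu^2|s|^2-2|x_i|^2\lesssim\eta^2\|m^+\|^2$ for each $i$. Hence, for some $\Gamma_1\lesssim1$,
$$\langle Zx,m^+\rangle\le\frac{2\varepsilon}{\bar\eta}\|\mathbf Bx\|^2+\eta\Gamma_1\|m^+\|^2.$$

Here $2\varepsilon/\bar\eta=\vartheta\mu/16$ and $\|m^+\|^2\le2\|m\|^2+2\mu^2\|\mathbf Bx\|^2$. Lemma 5(a) gives $\langle Zx,\mathbf Bx\rangle\ge\vartheta\|\mathbf Bx\|^2/8$. Choosing $c_0$ so that $\Gamma\ge64\Gamma_1$, we conclude from (3) that

$$\langle Zx,m\rangle\le-\frac{\vartheta\mu}{32}\|\mathbf Bx\|^2+\frac{\vartheta}{32L}\|m\|^2.\tag{11}$$

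If $\mathbf Ny=0$, take $m=0$. Then (11) gives $x=0$, so $m^+=0$. Lemma 6 and (10) give $y_\perp=0$ and $s=0$. Thus $\mathbf N$ is invertible, and (11) gives the claimed bound. ∎

**Theorem 1.** Suppose Assumptions 1 and 2 hold, all release kernels are convex, and $\eta$ satisfies (3). There are $C$ and $\rho<1$ such that, for every initial state and every noise sequence,

$$\|S_k-S^\star\|\le C\rho^k\|S_0-S^\star\|+C\sum_{t<k}\rho^{k-t}\|\xi_t\|.\tag{12}$$

For SD-Push-Pull, condition (3) reads $\eta\le1/(\Gamma L)$ for all choices of $\alpha_i,\beta_i$ in Algorithm 1. In that case one can take $\rho=1-1/(500\mathcal T)$, with $\mathcal T$ given by (5).

*Proof.* First let $\xi=0$, and put $e_0=\|S_0-S^\star\|$. By (4) and Lemma 7,

$$\tilde x=\mathbf Gm+\zeta_3,\qquad\tilde y=q^2\mathbf N^{-1}m+\zeta_4,\tag{13}$$

where $\|\zeta_3\|_K+\|\zeta_4\|_K\le Ce_0$ for all $K$.

Let $w=(1-\lambda q)m$. Since $Z(1-\lambda q)$ is a positive multiple of $1-r^{-2}q$, summing Lemma 4 over the agents gives
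$$\frac1L\langle Z\mathbf B^{-1}w,w\rangle_K\le\langle Z(1-\lambda q)\tilde x,w\rangle_K.$$
By Lemmas 2, 5(a) and 7,
$$\frac{\vartheta}{8L}\|w\|_K^2\le\frac{\vartheta}{32L}\|w\|_K^2+Ce_0\|w\|_K.$$
Hence $\|w\|_K\le Ce_0$.

The function $(1-q)/(1-\lambda q)$ has no pole in $|q|\le r$, so $\|(1-q)m\|_K\le Ce_0$. By (13), the same bound holds for the increments of $x$ and $y$. By (1b) and the Lipschitz gradients, it also holds for those of $y^\beta$. Lemma 3 now gives

$$\sum_{k\ge0}r^{2k}\|S_k-S^\star\|^2\le Ce_0^2.\tag{14}$$

In Case S, this yields $\|S_k-S^\star\|\le C\rho_0^ke_0$ with $\rho_0=1/r<1-1/(500\mathcal T)$. In Case G, apply (14) from time $k$. The tail $E_k=\sum_{t\ge k}\|S_t-S^\star\|^2$ then satisfies $E_k\le C(E_k-E_{k+1})$, which gives the same bound with some $\rho_0<1$.

To include noise, fix $\rho\in(\rho_0,1)$ and an integer $K$ with $C\rho_0^K\le\rho^K$. The map $\Phi$ is globally Lipschitz, and the noise enters additively and preserves the level set. Therefore
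$$\|S_{k+K}-S^\star\|\le\rho^K\|S_k-S^\star\|+C\sum_{t=k}^{k+K-1}\|\xi_t\|.$$
Iterating proves (12). ∎

**Remark 2.** With Laplace noise, (12) gives $\limsup_k\mathbb E\|x_{i,k}-x^\star\|^2\le C\max_j\theta_j^2$. If each agent keeps $\alpha_i\le1-\beta_i$, which it can check locally, then $\eta=1/(\Gamma L)$ gives
$$\mathcal T\le2\chi\Gamma\,\frac L\mu+\max_i\frac1{1-\beta_i}.$$
The last term is the largest mean hiding time. It enters additively, unlike the fixed delay in [8].

**Remark 3.** The rate is sharp up to the constant $500$. Take $\mathbf R=\mathbf W=\mathbf 1\mathbf 1^\top/n$, $f_i=\mu x^2/2$, and common weights $\alpha,\beta$. Then $\bar\eta=\eta$. Write $\beta'=1-\beta$.

Disagreement between agents has an eigenvalue $z\in(\beta,1)$ solving $(z+\alpha)(z-\beta)=\alpha\beta'$. The average has eigenvalues $1-s$ with $s^2-(\alpha+\beta')s+\eta\mu\beta'=0$, and one root satisfies $\operatorname{Re}s\le2\eta\mu\beta'/(\alpha+\beta')$. So (12) forces
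$$1-\rho\le\min\Big\{\beta',\frac{2\eta\mu\beta'}{\alpha+\beta'}\Big\}\le\frac3{\mathcal T}.$$

## V. CLASSIFICATION OF HIDDEN BLOCKS

We now separate the shape of a block from its speed. Let $Q$ be a Hurwitz matrix with nonnegative off-diagonal entries and nonpositive column sums, and let $a$ be a probability vector. The *profile* of $(Q,a)$ is the probability density
$$\varphi(s)=-\mathbf 1^\top Qe^{sQ}a,\qquad s\ge0.$$
Running it at *speed* $\gamma>0$ means using the block $(e^{\gamma Q},a)$, whose kernel is
$$b_t^\gamma=\int_{\gamma t}^{\gamma(t+1)}\varphi(s)\,ds.$$
SD-Push-Pull has $\varphi(s)=e^{-s}$ and $\beta=e^{-\gamma}$.

**Definition 2.** Fix a network. A profile $\varphi$ is *safe* if for all $0<\mu\le L$ there is $\eta_0>0$ with the following property. Whenever $\eta\le\eta_0$ and each agent uses either a single substate or $\varphi$ at some speed, the noise-free iterates $x_{i,k}$ converge to $x^\star$. This must hold for all private weights, dimensions, costs in $\mathcal F_{\mu,L}$ and initial states.

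Counterexamples will be built from rotating orbits. For $h\in\mathbb C^J$, put
$$P_h(\theta)=\operatorname{Re}\sum_{l=1}^Jh_l(1-e^{-\imath l\theta}),\qquad\mathcal H=\Big\{h:\sum_ll\operatorname{Im}h_l=0\Big\}.$$
For $h\in\mathcal H$, $P_h$ has a double zero at $0$. Hence $P_h/(1-\cos\theta)$ is a trigonometric polynomial depending linearly on $h$. Call $h\in\mathcal H$ *admissible* if this quotient is everywhere positive. The admissible vectors form an open cone in $\mathcal H$, which contains $(l^2)_{l\le J}$.

**Lemma 8.** Let $h$ be admissible. There are $\mu_0,L_0>0$ and a neighborhood of $(\mathbf 1,h)$ with the following property. If $(X,U)$ lies in this neighborhood and $(U_l\bar X_l)_l\in\mathcal H$, then for any finite set of angles $\theta$, some $f\in\mathcal F_{\mu_0,L_0}$ on $\mathbb C^J=\mathbb R^{2J}$ satisfies
$$\nabla f\big((X_le^{\imath l\theta})_l\big)=(U_le^{\imath l\theta})_l.$$

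*Proof.* By [17, Theorem 4], finitely many points $x_j$ with gradients $g_j$ and function values zero are interpolated by a member of $\mathcal F_{\mu_0,L_0}$ if, for all $j,k$,
$$\langle g_j,x_j-x_k\rangle\ge\frac{\|g_j-g_k\|^2/L_0+\mu_0\|x_j-x_k\|^2-2(\mu_0/L_0)\langle g_j-g_k,x_j-x_k\rangle}{2(1-\mu_0/L_0)}.$$
Let $\theta=\theta_k-\theta_j$. The left side equals $P_{(U_l\bar X_l)_l}(\theta)\ge c(1-\cos\theta)$. Both squared norms are at most $c'(1-\cos\theta)$. The constants $c,c'>0$ are uniform near $(\mathbf 1,h)$, so a small $\mu_0$ and a large $L_0$ suffice. ∎

**Theorem 2.** Under Assumption 1, a profile $\varphi$ is safe if and only if it is convex. More precisely:

(i) If $\varphi$ is convex, then $\vartheta_\varphi:=\inf_{\gamma>0}\vartheta(b^\gamma)>0$, and one can take $\eta_0=\vartheta_\varphi/(\Gamma L)$.

(ii) If $\varphi$ is not convex, there are $p,\kappa_0,c>0$ such that the following holds whenever $L/\mu\ge\kappa_0$ and $0<\eta\le c/\mu$. For some costs in $\mathcal F_{\mu,L}$ on $\mathbb R^p$ and some private weights, the noise-free algorithm has a periodic orbit with $x_{1,k}$ nonconstant. In this example agent 1 uses $\varphi$ and every other agent uses a single substate.

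*Proof of (i).* Below, $c,c'>0$ depend only on $\varphi$. Each $b^\gamma$ is convex, and $\varphi''\ge c$ on some interval. Hence, for $\gamma$ below some $\gamma_0$, the second differences of $b^\gamma$ are at least $c\gamma^3$ at $N\ge\max\{2,c/\gamma\}$ consecutive indices. Summing over these indices, for $0<|\omega|\le\pi$,
$$\sum_t(1-\cos t\omega)\ge N-\Big|\frac{\sin(N\omega/2)}{\sin(\omega/2)}\Big|\ge cN\min\{1,N^2\omega^2\}.$$
By (2), $\operatorname{Re}b^\gamma(e^{\imath\omega})\ge c\min\{1,\gamma^2/\omega^2\}$.

Since $b^\gamma$ is nonincreasing and $b_0^\gamma\le\gamma\varphi(0)$, we also have
$$|b^\gamma(e^{\imath\omega})|\le\min\Big\{1,\frac{2b_0^\gamma}{|1-e^{\imath\omega}|}\Big\}\le c'\min\{1,\gamma/|\omega|\}.$$
Thus $\operatorname{Re}(1/b^\gamma)\ge c$ on the circle, and hence on the disk. For $\gamma\ge\gamma_0$, we have $\vartheta(b^\gamma)\ge b_0^\gamma/2\ge\frac12\int_0^{\gamma_0}\varphi>0$. Theorem 1 now applies.

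*Proof of (ii).* The idea is that a slow agent 2 creates a lightly damped oscillator, and agent 1 supplies the energy that it loses.

*Step 1: a motion along which the block supplies energy.* Choose $s_0>0$ with $\varphi''(s_0)<0$. Since $\varphi''$ decays exponentially, there is $\Omega>0$ with $\Omega s_0<2\pi$ and
$$\sum_{j\ge0}\varphi''(s_0+2\pi j/\Omega)<0.$$
Let $P(\theta)=(1-\cos\theta)\big(F_N(\theta-\Omega s_0)+1/N\big)$, where $F_N$ is the Fejér kernel. For large $N$ we have $\int_0^\infty\varphi''(s)P(\Omega s)\,ds<0$. Moreover, $P=P_h$ for some $J$ and some admissible $h\in\mathbb C^J$.

Put $\hat\varphi_l=\int_0^\infty\varphi(s)e^{-\imath l\Omega s}ds$. Integrating by parts twice, with $P(0)=P'(0)=0$, gives

$$\sum_ll^2\operatorname{Re}(\hat\varphi_lh_l)=\int_0^\infty\varphi(s)P''(\Omega s)\,ds<0.\tag{15}$$

*Step 2: the response of agent 2.* For $\delta>0$, put $h'_l(\delta)=(\delta+\imath l)(-\imath l-\hat\varphi_lh_l)$. Then

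$$\sum_ll\operatorname{Im}h'_l(\delta)=-\sum_ll^2\operatorname{Re}(\hat\varphi_lh_l)-\delta\sum_l\big(l^2+l\operatorname{Im}(\hat\varphi_lh_l)\big).\tag{16}$$

Replace $h$ by a small positive multiple of itself. By (15), the affine function (16) then has a simple zero $\delta_0>0$. As the multiple tends to zero, $\delta_0\to0$ and $h'(\delta_0)\to(l^2)_l$. We fix the multiple so that $h'(\delta_0)$ is admissible.

*Step 3: an exact orbit.* Let $T$ be a large integer and $\omega=2\pi/T$. Give agent 1 the speed $\omega/\Omega$. Set $1-\beta_2=\delta\omega$, set $1-\beta_i=\omega^2$ for $i\ge3$, and set $\alpha_i=\omega^2$ for all $i$. We look for an orbit in $\mathbb C^J$ with

$$x_{i,k}=(X_{il}e^{\imath l\omega k})_l,\qquad\nabla f_i(x_{i,k})=\frac{\omega}{\eta\nu}(U_{il}e^{\imath l\omega k})_l.\tag{17}$$

These signals extend to a $T$-periodic solution of (1) if, for each $l$ and $q=e^{-\imath l\omega}$,

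$$X_{\cdot l}=-\frac\omega\nu\,q^2\mathbf H\mathbf M^{-1}\mathbf B\,U_{\cdot l}.\tag{18}$$

Impose $X_{1l}=1$, $U_{1l}=h_l$, and $U_{il}=X_{il}$ for $i\ge3$. Then (18) is a system of $n$ linear equations for $U_{2l},X_{2l},\dots,X_{nl}$.

We have $\mathbf M=I-q\mathbf W+O(\omega^2)$. Hence, as $T\to\infty$, uniformly for $\delta$ near $\delta_0$,
$$\frac\omega\nu q^2\mathbf H\mathbf M^{-1}\to\frac{\mathbf 1\mathbf 1^\top}{\imath l},\qquad\mathbf B\to\operatorname{diag}\Big(\hat\varphi_l,\frac{\delta}{\delta+\imath l},0,\dots,0\Big).$$
The limiting system is nonsingular, with solution $X_{il}=1$ and $U_{2l}=h'_l(\delta)/\delta$. So for large $T$, system (18) has a solution that is continuous in $\delta$ and converges uniformly to this one.

Since (16) changes sign at $\delta_0$, the intermediate value theorem gives $\delta_T\to\delta_0$ for which $(U_{2l}\bar X_{2l})_l\in\mathcal H$. Take $\delta=\delta_T$. Apply Lemma 8 to agents 1 and 2 with the angles $\omega k$, and use $\|x\|^2/2$ for the other agents. We obtain functions $f_i^0\in\mathcal F_{\mu_0,L_0}$ such that $f_i=\omega f_i^0/(\eta\nu)$ satisfies (17). This holds for all $T\ge T_0$, where $T_0,\mu_0,L_0$ do not depend on $T$ or $\eta$.

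*Step 4: scaling.* Take $T=\lfloor2\pi\mu_0/(\eta\mu\nu)\rfloor$, which is at least $T_0$ when $\eta\mu$ is small. Each $f_i$ is then $\mu$-strongly convex and $(2\mu L_0/\mu_0)$-smooth. This proves (ii) with $p=2J$ and $\kappa_0=2L_0/\mu_0$. ∎

The analysis in [1] asks only that the pulling graph and the reversed pushing graph have spanning trees with a common root. A gradient may then have to cross several hidden substates in series.

**Theorem 3.** There are a three-agent network satisfying the spanning tree assumption of [1] and fixed scalar quadratic costs with the following property. For every sufficiently small $\eta$, noise-free SD-Push-Pull has a divergent trajectory for some private weights with $\alpha_i\le W_{ii}/2$.

*Proof.* Let $\mathbf R=(I+\mathbf 1e_1^\top)/2$, where $e_1$ is the first coordinate vector. Let $W_{12}=1/8$ and $W_{23}=1/2$ be the only link weights. Agent 1 is a common root. Take $f_1=f_2=x^2/2$, $f_3=5x^2$, and
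$$(\alpha_i)=(\eta^2,\tfrac38,\eta^2),\qquad(1-\beta_i)=(\eta,4\eta,\eta).$$

Put $q=e^{-\eta s}$. The matrix $\mathbf M$ is triangular. As $\eta\to0$, locally uniformly on $\operatorname{Re}s>0$,
$$\eta\mathbf H\mathbf M^{-1}\mathbf B\to\frac{\mathbf 1}{s}\Big(\frac1{s+1},\ \frac1{s+1},\ \frac{s+4}{4(s+1)^2}\Big).$$
Therefore
$$\det\big(I+\eta q^2\mathbf H\mathbf M^{-1}\mathbf B\operatorname{diag}(1,1,10)\big)\to\frac{s^3+2s^2+\frac{11}2s+12}{s(s+1)^2}.$$
Since $2\cdot\frac{11}2<12$, the cubic has a root with positive real part. By Hurwitz's theorem, so does the determinant for all small $\eta$. This root gives a nonzero mode $x_k=Xe^{\eta sk}$, whose real or imaginary part diverges. ∎

## VI. EXAMPLES

*Substates in parallel.* If $A_i$ is diagonal, its kernel is a mixture of geometric kernels and is therefore convex. Each component satisfies $|b|^2\le\operatorname{Re}b$ on the unit disk, and Jensen's inequality passes this to the mixture. The index is one. An agent may thus use any number of parallel substates, at any speeds, with the same stepsize $1/(\Gamma L)$.

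*Substates in series.* Suppose that a fraction $w$ of the input visits one additional substate of the same speed before release. Then
$$\varphi(s)=(1-w+ws)e^{-s},\qquad\varphi''(s)=(1-3w+ws)e^{-s}.$$
By Theorem 2, this design is safe exactly when $w\le1/3$. The real part of its Fourier transform is $(1+(1-2w)\omega^2)/(1+\omega^2)^2$, which stays positive up to $w=1/2$. So for $1/3<w\le1/2$ the block passes the linear passivity test and is still unsafe.

## VII. CONCLUSION AND FUTURE WORK

We showed that, on a strongly connected pushing graph, the stepsize of SD-Push-Pull can be fixed without knowing the internal weights, and we found the worst-case rate that results. Convexity of the release profile is exactly what allows a larger hidden block to run at a private speed alongside such agents.

The exponent in $\Gamma=\chi^{c_0}$ was not optimized, and $\chi$ can be large on very unbalanced graphs. The constant in (12), and hence the bound on the noise floor, still depends on the private weights. Sharpening these constants and treating time-varying internal weights are left for future work.
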